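# Exact Competitive Ratios for Multi-Agent Ski-Rental

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent ski-rental, $M$ agents with unknown and unequal horizons can rent, buy individual passes at price $B$, or share a group pass of price $G$. Wang et al. introduced this problem with three benchmarks: overall, state-dependent and individual rational. Their analysis evaluates only continuations in which all remaining agents leave together. We solve the problem against arbitrary departures. For all prices, all states and all three benchmarks, we determine the optimal deterministic and randomized competitive ratios and give policies that attain them. The randomized ratios have closed forms, and a single policy stays strictly below $e/(e-1)$ for all three benchmarks. In contrast, the earlier resampling policies for the two group benchmarks have worst-case ratio $\Omega(\sqrt B)$. Optimal randomized policies can be symmetric, but optimal deterministic policies sometimes cannot. For arbitrary activity patterns and agent-specific prices, we give a randomized policy with ratio $1.9913\ldots$, the best possible constant.

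## 1 Introduction

In the ski-rental problem, a skier who does not know the length of the season pays $1$ per day until buying a pass of price $B$. The optimal deterministic competitive ratio is $2-1/B$ [2], and the optimal randomized ratio is $(1-(1-1/B)^B)^{-1}$ [3].

Many services also sell a licence that covers a whole group. To model this option, Wang, Sun, Beyhaghi, Lui, Hajiesmaili and Wierman [1] introduced the multi-agent ski-rental problem (`MA-SkiRental`). Here $M$ skiers start together, leave at different times, and may share a group pass of price $G$. They proposed thresholds that are recomputed, or resampled, after every departure, and argued that symmetric policies are optimal.

The ratios in [1] are defined as a worst case over all instances consistent with the current state. They are computed, however, on the instances where all remaining agents have the same horizon. These are not the worst instances. Staggered departures change the optimal ratio, the optimal policy and, for deterministic policies, the answer to the symmetry question.

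This paper solves the unrestricted problem. For example, let $G>M$, put $K=\lceil G/B\rceil$, and write $G-M=qK+r$ with $0\le r<K$. We show that the optimal randomized overall ratio is exactly

$$
c^*(M,B,G)=\left[1-\Big(1-\frac MG\Big)\Big(1-\frac KG\Big)^{q}\Big(1-\frac rG\Big)\right]^{-1}<\frac e{e-1}. \tag{1}
$$

### 1.1 Contributions

▶ In Section 3, we show that departures matter. The resampling policies of [1] for the overall and state-dependent benchmarks have ratio $\Omega(\sqrt B)$ on a family of instances.

▶ In Section 4, we determine the optimal deterministic ratio at every state. For fixed $B$, the supremum over $M$ and $G$ of the optimal overall ratio is $1+\lambda_B$, where $\lambda_B^2+\lambda_B/(B-1)=1$. For every $B\ge3$, there are $M$ and $G$ for which all symmetric policies are strictly suboptimal. These results replace Lemma 5 and Theorems 6–8 of [1].

▶ In Section 5, we prove our main result: closed forms for the optimal randomized ratio at every state, with matching policies. They replace Theorems 11–13 of [1]. They also sharpen the asymptotic lower bound of [1, Lemma 10] to an exact one for all prices.

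▶ In Section 6, we drop the common start and the identical prices. We obtain a randomized ratio of $1.9913\ldots$, which also improves the known bound for two-level ski-rental [8] whenever $B/G\le\ln2$.

| Benchmark | Deterministic (§4) | Randomized (§5) |
|---|---|---|
| Overall | Theorem 3, $\Gamma=G$ | Theorem 8, $\Gamma=G$ |
| State-dependent | Theorem 3, $\Gamma=G+L$ | Theorem 8, $\Gamma=G+L$ |
| Individual rational | Theorem 5 | Theorem 9 |

*Table 1. Summary of the exact results. $L$ is the total rent paid by the agents that have left.*

**Overview of technical challenges.** There are two main difficulties. First, the total price of covering the remaining agents falls as agents leave, so a randomized policy might gain by saving its budget. We show that saving never improves the worst-case ratio. The proof uses a product inequality that depends on the integrality of $G$ and $B$. Second, the lower bounds must hold against policies that stagger individual purchases and may later buy the group pass as well. We handle these with a random departure order in the randomized case, and with an adversary that removes each buyer in the deterministic case.

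### 1.2 Related Works

**Ski-rental problems.** Our randomized policy spends the largest expected amount that the target ratio allows on each day. This is the equalizing idea of Karlin et al. [3]. We round with one uniform variable, as in the primal–dual treatment of ski-rental [4]. Chawla et al. [5] obtain ratio $e/(e-1)$ with time-varying buy prices. Their benchmark is the best stopping day, whereas our offline optimum can buy passes on day one for exactly those agents who will stay long.

**Several agents or items.** The model and the three benchmarks are due to [1], the closest work to ours. Multi-commodity [6] and combinatorial [7] ski-rental have several items with a common horizon. Staggered purchases are known to help deterministic policies in that setting [6].

Two-level ski-rental allows arbitrary demands and a combo purchase. Wu, Bao and Yuan [8] report a tight deterministic ratio of $3$ and a randomized ratio of $1/(1-e^{-B/G})$. Zhang et al. [9] extend the deterministic bound to multi-unit demands, and Section 6 uses their capped demand counter.

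The map $\gamma\mapsto\gamma/(1-e^{-\gamma})$ used in Section 6 is familiar from unfair task systems [11, 12]. Coester and Turoczy [10] combine ski-rental lower bounds recursively for the parking permit problem. The lower bound in Section 6 is a two-level construction of that kind, and we claim no novelty for it.

## 2 Model Formulation

The parameters are integers $M,B\ge2$ and $G$, with $B<G<MB$. We also assume $G>M$, since otherwise buying the group pass on day one has ratio $1$.

Agent $m$ is active on days $1,\dots,N_m$, where $N_m\ge1$ is unknown. Each morning the policy sees which agents are active. An active agent without a pass either rents for $1$, buys an individual pass for $B$, or joins a purchase of the group pass. The group pass covers everyone, and its price is split equally among those who join. A policy is *symmetric* if, on each day, all active agents take the same action. Randomized policies face an oblivious adversary.

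Let $k_t$ be the number of agents active on day $t$, and let $S_t=k_1+\dots+k_t$. For $k\ge1$, put

$$
P(k)=\min\{G,kB\},\qquad p(k)=P(k)/k,\qquad p_t=p(k_t),\qquad K=\lceil G/B\rceil .
$$

Then $P(k)=G$ exactly when $k\ge K$. The per-agent price $p(k)$ exceeds $1$ and is nonincreasing in $k$. To *buy jointly* means to buy the group pass together if $k_t\ge K$, and individual passes otherwise. This costs each active agent $p_t$.

### 2.1 Benchmarks and Competitive Ratios

In the analysis only, we sort the horizons so that $N_1\le\dots\le N_M$.

**Definition 1 (State).** A state consists of a number $d\ge0$ of elapsed days, on which every active agent rented, and the horizons $N_1,\dots,N_\ell\le d$ of the $\ell<M$ agents that have left. The other $a=M-\ell$ agents are active on day $d+1$. We write $L=\sum_{n\le\ell}N_n$ and $D=L+ad=S_d$.

The states of [1] are those with $d=N_\ell$. The *initial state* has $d=\ell=0$.

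The two *group benchmarks* of [1] are

$$
\mathrm{OPT}^{\rm OV}=\min\Big\{G,\sum_m\min\{N_m,B\}\Big\},\qquad
\mathrm{OPT}^{\rm SD}=L+\min\Big\{G,\sum_{m>\ell}\min\{N_m,B\}\Big\}.
$$

When $d<B$, both equal $\min\{\Gamma,S_B\}$, with $\Gamma=G$ and $\Gamma=G+L$ respectively. We therefore treat them together. For $d<t\le B$, let $\mathrm{OPT}_t=\min\{\Gamma,S_t\}$. This is the benchmark if everyone has left after day $t$.

For the *individual rational benchmark*, let $\ell_*$ be the least $j$ with $N_{j+1}>p(M-j)$. Put $\tau=p(M-\ell_*)$, or $\tau=\infty$ if there is no such $j$. Then $\mathrm{OPT}^{\rm IND}_m=\min\{N_m,\tau\}$. If $\tau$ is finite, then $M-\ell_*$ agents stay beyond time $\tau$, so

$$
k_t\ge1\ \text{ and }\ p_t\le\tau\qquad\text{for all } t\le\lfloor\tau\rfloor+1. \tag{2}
$$

The *competitive ratio at a state* is the supremum, over all consistent instances, of the expected cost divided by the benchmark. The policy takes over on day $d+1$, and its cost includes the rent already paid. For the individual benchmark we use agent $m$'s own cost and also maximize over the remaining agents $m$. The overall ratio at the initial state is the usual competitive ratio.

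We call a state *open*:

- for a group benchmark, if $d<B$ and $D+a\le\Gamma$;
- for the individual benchmark, if $d+1\le p(a)$ and $N_{j+1}\le p(M-j)$ for all $j<\ell$. In this case $\tau\ge p(a)$.

The initial state is open for all three benchmarks. At a state that is not open, the benchmark has the same value on all continuations. Buying jointly at once is then optimal, because any policy pays at least $P(a)$ more if all $a$ agents stay for $B$ further days. So only open states need analysis. The proofs of the statements below are in the appendices.

## 3 Warm-up: Why Departures Matter

Take $(M,B,G)=(3,3,6)$. Let one agent leave after day one, and let the other two leave just after they buy. A symmetric deterministic policy that buys on day $1$, on day $2$, or later has ratio at least $2$, $9/5$ or $11/6$, respectively. We show in Section 4 that the optimal ratio is $5/3$. Hence the value $3/2$ given by [1, Theorem 6] is unattainable, and, contrary to [1, Lemma 5], no symmetric policy is optimal.

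For randomized policies the effect can be much larger. The distributions of [1] put extra mass on the day after a departure, and repeated resampling accumulates this mass.

**Proposition 2.** Let $n\ge3$, $M=2n$, $B=n^2$ and $G=M(B-1)$. From the initial state, the policies of [1, Theorems 11 and 12] have overall and state-dependent ratio at least

$$
\big(1-e^{-1/(4e)}\big)\frac{n^2}{2(n+1)}=\Omega(\sqrt B).
$$

## 4 Deterministic Policies

### 4.1 Key Ideas

There are two useful ways to stop renting. One is the group pass. The other is to buy individual passes over two consecutive days, splitting the agents so that the benchmark reaches its cap if all the late buyers return. The second way is asymmetric. Algorithm 1 combines the two.

> **Algorithm 1** (target ratio $c$). On each day $t>d$ before the first purchase, apply the first rule that fits.
>
> 1. If $S_{t-1}+G\le c\cdot\mathrm{OPT}_t$, buy the group pass.
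> 2. If $t=B$, all active agents buy individual passes.
> 3. If $r:=\Gamma-S_t<k_t$ and $1+k_t(B-1)/\Gamma\le c$, then $k_t-r$ agents buy individual passes. The other $r$ agents rent today, and buy individual passes tomorrow if they are still active.
> 4. Otherwise, all active agents rent.

### 4.2 Optimal Policy for the Overall and State-Dependent Ratios

A *path* is an integer sequence $a=k_{d+1}\ge\dots\ge k_B\ge1$. Together with the state, it determines $S_t$ and $\mathrm{OPT}_t$.

**Theorem 3.** At every open state, the optimal deterministic ratio for either group benchmark is

$$
c_{\det}=\max_{\text{paths}}\ \min\left\{\min_{d<t\le B}\frac{S_{t-1}+G}{\mathrm{OPT}_t},\ \ 1+\frac{k_B(B-1)}{\mathrm{OPT}_B}\right\}. \tag{3}
$$

Algorithm 1 with $c=c_{\det}$ attains it.

We call the terms indexed by $t$ the *group terms* and the last term the *individual term*. Formula (3) is a bottleneck path problem on the triples $(t,k_t,S_t)$, so it can be evaluated in time polynomial in $M$ and $B$.

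Consider again $(M,B,G)=(3,3,6)$. A path with $k_2=3$ has a group term equal to $3/2$. The paths $(3,2,1)$ and $(3,1,1)$ have individual terms $4/3$ and $7/5$. The path $(3,2,2)$ has group terms $2$, $9/5$, $11/6$ and individual term $5/3$. Hence $c_{\det}=5/3$.

**Corollary 4.** Let $\lambda_B$ be the positive root of $\lambda^2+\lambda/(B-1)=1$. At the initial state:

1. For every $B\ge2$, $\ \sup_{M,G}c_{\det}=1+\lambda_B\in(2-1/B,\,2)$.
2. For every $B\ge3$ and $\varepsilon>0$, there are $M$ and $G$ for which every symmetric deterministic policy has ratio at least $1+\sqrt{1-1/B}-\varepsilon$. Moreover, $\sqrt{1-1/B}>\lambda_B$.

### 4.3 Optimal Policy for the Individual Rational Ratio

For real $p>1$, put

$$
\delta(p)=\min_{t\in\mathbb N^+}\frac{t-1+p}{\min\{t,p\}},\qquad \theta(p)=\Big\lceil\sqrt{p(p-1)}\Big\rceil .
$$

**Theorem 5.** At every open state, the optimal deterministic individual rational ratio is

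$$
\min\Big\{\frac{d+p(a)}{d+1},\ \max_{1\le k\le a}\delta(p(k))\Big\}.
$$

Buying jointly at once guarantees the first value. Buying jointly on the first day $t>d$ with $t\ge\theta(p_t)$ guarantees the second.

## 5 Randomized Policies

### 5.1 Randomized Policy Framework

Our policy samples once and lets departures act through the running product

$$
\Pi_t=\prod_{s=d+1}^{t}\Big(1-\frac1{p_s}\Big),\qquad \Pi_d=1 .
$$

It has two parameters: a target value $W\in(0,1)$ for this product, and a sunk cost $Q\ge0$. Define

$$
c(W,Q)=\Big(1-\frac{P(a)\,W}{P(a)+Q}\Big)^{-1}. \tag{4}
$$

> **Algorithm 2** (parameters $W,Q$). Draw $U$ uniformly from $[0,1)$. Buy jointly on the first day $t>d$ with $U\ge c(W,Q)\,(1-W/\Pi_t)$. Rent until then.

Call $(n,\varphi)$ a *finishing point* of an instance if $n>d$, $k_n\ge1$, $\varphi\in[0,1]$, and

$$
\Pi_{n-1}\,(1-\varphi/p_n)\le W. \tag{5}
$$

**Lemma 6 (Daily cost).** Let $c=c(W,Q)$. Under Algorithm 2, the expected payment of each active agent on a day $t>d$ is a number $x_t\le c$, plus a surcharge of $(c-1)Q/a$ when $t=d+1$. If $(n,\varphi)$ is a finishing point, then $x_n\le c\varphi$, and $x_t=0$ for $t>n$.

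### 5.2 A Lower Bound for All Policies

The same product gives a lower bound along any sequence on which the total price stays constant. This bound holds for asymmetric policies too.

**Lemma 7.** Fix a state and an infinite integer sequence $a=k_{d+1}\ge k_{d+2}\ge\dots\ge1$ with $P(k_t)=P(a)$ for all $t>d$. Fix $Q\ge0$, $n>d$ and $\varphi\in(0,1]$. Put $R_h=\sum_{t=d+1}^hk_t$ and $R=R_{n-1}+\varphi k_n$.

Suppose that, on every instance that follows these counts through some day $h>d$ and then ends, the expected total cost $C$ of a policy after day $d$ satisfies

$$
Q+C\le c\,\big(Q+\min\{R_h,R\}\big).
$$

Then $c\ge c(W,Q)$, where $W=\Pi_{n-1}(1-\varphi/p_n)$.

### 5.3 Optimal Policy for the Overall and State-Dependent Ratios

For $T>1$ and $y\ge0$, let

$$
\Phi_T(y)=\Big(1-\frac1T\Big)^{\lfloor y\rfloor}\Big(1-\frac{y-\lfloor y\rfloor}{T}\Big).
$$

This function is continuous and decreasing in $y$.

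**Theorem 8 (Main theorem).** At every open state, the optimal randomized ratio for either group benchmark is $c(W,D)$, where

$$
W=\begin{cases}
\Big(1-\dfrac aG\Big)\,\Phi_{G/K}\Big(\dfrac{\Gamma-D-a}{K}\Big) & \text{if } a\ge K,\\[3mm]
\Phi_B\Big(\min\Big\{B-d,\ \dfrac{\Gamma-D}{a}\Big\}\Big) & \text{if } a<K.
\end{cases}
$$

Algorithm 2 with parameters $(W,D)$ attains it.

When $a\ge K$, a worst continuation drops to exactly $K$ agents after one day. This is the smallest number of agents for which the price of buying jointly is still $G$.

### 5.4 Optimal Policy for the Individual Rational Ratio

**Theorem 9.** At every open state, the optimal randomized individual rational ratio is $c(W,ad)$, where $W=\Phi_{p(a)}(p(a)-d)$. Algorithm 2 with parameters $(W,ad)$ attains it.

**Corollary 10 (One policy for all benchmarks).** At the initial state, the optimal randomized overall ratio is the number $c^*$ in (1). On every instance, the policy of Theorem 8 also satisfies

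- $\mathbb E[\mathrm{Cost}]\le c^*\,\mathrm{OPT}^{\rm SD}$ for every choice of $\ell$ in that benchmark, and
- $\mathbb E[\mathrm{Cost}_m]\le c^*\,\mathrm{OPT}^{\rm IND}_m$ for every agent $m$.

If $M$ divides $G$ and $M>K$, then $c^*$ is strictly larger than $(1-(1-M/G)^{G/M})^{-1}$, the value given by [1, Theorem 11].

For the running example $(M,B,G)=(10,10,60)$ of [1], the optimal ratio is $1.5308\ldots$ rather than $1.5035\ldots$.

## 6 Extension to Arbitrary Activity and Prices

Now give each agent its own pass price $B_m>0$. Each morning, an arbitrary rent $r_{m,t}\ge0$ is revealed for each agent, so agents may join late, pause and return. Put

$$
u_m(t)=\sum_{s\le t}r_{m,s},\qquad Z_t=\sum_m\min\{u_m(t),B_m\}.
$$

The offline optimum through day $t$ is $\min\{G,Z_t\}$. This model contains two-level ski-rental [8, 9].

Let $\alpha=e/(e-1)$. For $\gamma>0$, let $F_\gamma(z)=(e^{\gamma z}-1)/(e^\gamma-1)$, a distribution function on $[0,1]$.

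> **Algorithm 3.** Independently draw $\xi\sim F_\alpha$ and, for each agent, $\xi_m\sim F_1$. Buy the group pass on the first day with $Z_t\ge\xi G$. Before that day, agent $m$ buys its own pass on the first day with $u_m(t)\ge\xi_mB_m$, and rents until then.

**Theorem 11.** Algorithm 3 has overall ratio at most $\rho=\alpha/(1-e^{-\alpha})=1.9913\ldots$. No smaller constant holds for all parameters, even with identical prices, unit rents, and at most one interval of activity per agent.

The earlier bound $1/(1-e^{-B/G})$ of [8] is at least $2$ when $B/G\le\ln 2$, and it is unbounded as $B/G\to0$. Theorem 11 also shows that the bound $e/(e-1)$ in (1) fails without the common start.

## 7 Conclusion

We have determined the optimal deterministic and randomized ratios of `MA-SkiRental` at every state and for all three benchmarks. Deterministic policies can gain from staggered purchases. Randomized policies need only symmetric decisions and one random draw.

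**Future directions.** Theorem 11 is tight only in the worst case over prices, and we do not know the optimal ratio for a fixed value of $B/G$. It would also be interesting to extend the exact formulas to several group passes of limited capacity.

# Appendix

Appendices A, B, C and D contain the proofs for Sections 3, 4, 5 and 6, respectively.

## A Proof for the Warm-up: Proposition 2

After a departure on day $d$, the policies of [1] draw a fresh threshold. It equals $d+1$ with probability

$$
g\cdot\frac{L+a(d+1)}{L+a(d+T)}\Big(1-\frac1T\Big)^{T-d-1}.
$$

Here $g\ge1$, and $T$ is $\min\{(G-L)/a,B\}$ for one policy and $\min\{G/a,B\}$ for the other.

Take $N_m=\min\{m,n+1\}$. After day $d\in\{1,\dots,n\}$, we have $a=M-d$ and $L=d(d+1)/2$. Since $n\ge3$, we get $G-L-aB=dB-M-L\ge0$. So $T=B$ for both policies.

Because $(1-1/B)^{B-1}\ge1/e$, the probability above is at least $\frac{d+1}{e(d+B)}\ge\frac d{2en^2}$. These bounds sum to at least $1/(4e)$. Hence a purchase occurs with probability at least $1-e^{-1/(4e)}$.

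At least $n$ agents are active on each day of the instance, so a purchase costs at least $\min\{G,nB\}=n^3$. The benchmark is at most $2n(n+1)$. ∎

## B Proofs for Deterministic Policies

### B.1 Proof of Theorem 3

**Step 1: lower bound.** Fix a path. In this step, $S_t$ and $\mathrm{OPT}_t$ refer to the path. Schedule horizons $N_m^0$ that realize it, giving the last $k_B$ agents infinite horizons.

The adversary removes each agent after its scheduled last day, or after the day it buys an individual pass, whichever comes first. It removes everyone after a day on which the group pass is bought. If this process never ends, some agent rents forever, and truncating the instance gives unbounded ratios. Otherwise there are two cases.

*The group pass is bought on day $t$.* Before day $t$, agent $m$ has paid at least $\min\{N^0_m,t-1,B\}$. Let $t'=\min\{t,B\}$. The cost is at least $S_{t'-1}+G$, and the benchmark is at most $\mathrm{OPT}_{t'}$. So the ratio is at least a group term.

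*The group pass is never bought.* Every active day of every agent costs at least $1$, and at least $k_B$ agents pay $B$ on their last day. With $N_m$ the realized horizons, the cost is at least $\sum_mN_m+k_B(B-1)$. The benchmark is at most $\min\{\sum_mN_m,\mathrm{OPT}_B\}$. So the ratio is at least the individual term.

**Step 2: an invariant.** Run Algorithm 1 with $c=c_{\det}$. From now on, $S_t$ refers to the actual instance. The rules are consulted only on days $t\le B$. We claim that $S_t\le\Gamma$ whenever Rule 1 is tested and fails. In particular, $r\ge0$ in Rule 3.

Suppose that $t$ is the first day violating the claim. Since the state is open, $t\ge d+2$. Rule 4 was used on day $t-1$, and $0\le\Gamma-S_{t-1}<k_t\le k_{t-1}$. Rule 3 did not apply on that day, so $1+k_{t-1}(B-1)/\Gamma>c$.

Consider the path that follows the instance through day $t-1$ and then stays at $k_{t-1}$. Its benchmark equals $\Gamma$ from day $t$ on. We check each of its terms.

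- The group terms before day $t$ exceed $c$, because Rule 1 failed on those days.
- The later group terms are at least $(S_{t-1}+G)/\Gamma$. This exceeds $c$, because Rule 1 failed on day $t$.
- The individual term is $1+k_{t-1}(B-1)/\Gamma>c$.

This contradicts (3) and proves the claim.

**Step 3: upper bound.** Every term of (3) is at least $1$, since $S_{t-1}+G\ge L+G\ge\Gamma$. So $c\ge1$.

If the instance ends before any purchase, its last day $t$ satisfies $t<B$ and $S_t\le\Gamma$, and the ratio is $1$. If Rule 1 applies, the ratio is at most $c$ by its test.

If Rule 2 applies, the benchmark is $S_B$ and the cost is $S_B+k_B(B-1)$. The ratio is therefore the individual term of the realized path. All group terms of that path exceed $c$, so by (3) its individual term is at most $c$.

Finally, suppose that Rule 3 applies on day $t<B$. Let $j=k_t-r$, and let $i\le r$ of the renters be active on day $t+1$. The cost is $S_t+i+(j+i)(B-1)$, and the benchmark is at least $S_t+i$. Since $j\le S_t$, the fraction $(j+i)/(S_t+i)$ is nondecreasing in $i$. The ratio is thus at most

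$$
1+(B-1)\frac{j+r}{S_t+r}=1+\frac{k_t(B-1)}\Gamma\le c.\qquad∎
$$

### B.2 Proof of Corollary 4

Write $\lambda=\lambda_B$. The function $x^2+x/(B-1)$ is increasing for $x>0$. It is below $1$ at $x=1-1/B$ and above $1$ at $x=1$. Hence $1-1/B<\lambda<1$, and $\lambda^2=1-\lambda/(B-1)<1-1/B$.

**Part 1.** Fix a path. If $S_B\le G$, then $S_B\ge Bk_B$ shows that its individual term is at most $2-1/B$.

Otherwise, let $t$ be the last day with $S_t\le G$, so that $1\le t<B$. The group terms of days $t$ and $t+1$ and the individual term are at most

$$
1+\frac{G-k_t}{S_t},\qquad 1+\frac{S_t}G,\qquad 1+\frac{k_t(B-1)}G .
$$

Suppose that all three exceed $1+\lambda$. The first two give $1-k_t/G>\lambda^2$, and the third gives $k_t/G>\lambda/(B-1)$. Adding these gives $1>1$. So $c_{\det}\le1+\lambda$.

For tightness, let $G\to\infty$ with $M/G\to\lambda/(B-1)\in(1/B,1)$, and take the constant path. Eventually $(B-1)M<G<BM$. The group terms with $t<B$ are at least $1+\frac{G-M}{(B-1)M}$. The other two terms equal $1+(B-1)M/G$. Both expressions tend to $1+\lambda$.

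**Part 2.** Let $\mu=\sqrt{1-1/B}$, $G=KB$ and $M=\lfloor\mu G\rfloor-(B-2)K$, with $K$ large. Since $1-1/B<\mu<1-1/(2B)$ and $B\ge3$, we have $K<M<G/2$.

Use the counts $M,K,K,\dots$, and end the instance after the purchase day $t$. A policy that never buys has unbounded ratio. A symmetric purchase costs at least $G$, and $S_{B-1}=\lfloor\mu G\rfloor$. The ratio is therefore at least

- $G/M>2$, if $t=1$;
- $1+(G-K)/(\mu G)=1+\mu$, if $2\le t<B$;
- $1+\lfloor\mu G\rfloor/G\ge 1+\mu-1/G$, if $t\ge B$. ∎

### B.3 Proof of Theorem 5

The expression defining $\delta(p)$ decreases for $t\le p$ and increases for $t\ge p$. For non-integer $p$, the choice $t=\lfloor p\rfloor$ is at least as good as $\lceil p\rceil$ exactly when $p(p-1)\le\lfloor p\rfloor^2$. Hence $\theta(p)\in\{\lfloor p\rfloor,\lceil p\rceil\}$ is a minimizer.

**Upper bound.** Each remaining agent has benchmark at least $d+1$. So buying at once guarantees the first value.

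For the second policy, $\theta(p_t)$ is nondecreasing in $t$ and starts at $\theta(p(a))\ge d+1$. The purchase day therefore satisfies $t=\theta(p_t)$. If $\tau$ is finite, (2) shows that the purchase happens by day $\lfloor\tau\rfloor+1$, at a price $p_t\le\tau$.

Whether or not $\tau$ is finite, an agent that leaves without buying thus has $N_m\le\tau$ and ratio $1$. A buyer pays $t-1+p_t$ against a benchmark of at least $\min\{t,p_t\}$. Its ratio is at most $\delta(p_t)$.

**Lower bound.** Fix $k\le a$. Let $a-k$ agents leave after day $d+1$. Let the others leave after the first day $t$ on which any pass is bought. If there is no such day, the ratio is unbounded. Some agent pays at least $p_t$ on day $t$.

If $t=d+1$, this agent has ratio at least $(d+p(a))/(d+1)$. Otherwise it pays at least $t-1+p(k)$ in total. Its benchmark is then at most $\min\{t,p(k)\}$, because $t>p(k)$ implies $\ell_*\le M-k$. So its ratio is at least $\delta(p(k))$. Maximizing over $k$ completes the proof. ∎

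## C Proofs for Randomized Policies

### C.1 Proof of Lemma 6

Let $z_t=c(1-W/\Pi_t)$ and $z_t^+=\max\{z_t,0\}$. The sequence $z_t$ is decreasing. We have $z_d>0$, and (4) gives $1-z_d=(c-1)Q/P(a)\ge0$.

For $t>d$, the probability of no purchase through day $t$ is $z_t^+$. So an active agent's expected payment on day $t$ is

$$
x_t:=p_t(z_{t-1}^+-z_t^+)+z_t^+,
$$

plus $p(a)(1-z_d)=(c-1)Q/a$ when $t=d+1$.

From $\Pi_t=(1-1/p_t)\Pi_{t-1}$ we obtain

$$
p_tz_{t-1}-(p_t-1)z_t=c .
$$

If $z_{t-1}>0$, this identity and $z_t^+\ge z_t$ give $x_t\le c$. Otherwise $x_t=0$.

At a finishing point we have $\Pi_n\le W$. Hence $z_n\le0$, and $x_t=0$ for $t>n$. Also, (5) gives $z_{n-1}\le c\varphi/p_n$, so $x_n=p_nz_{n-1}^+\le c\varphi$. ∎

### C.2 Proof of Lemma 7

Write $P=P(a)$.

**Step 1: averaging over departure orders.** Order the $a$ remaining agents uniformly at random, and let the first $k_t$ of them be active on day $t$. Let $X'_t$ and $X_t$ be the fractions of active agents not covered by a pass before and after the purchases of day $t$. Put $y_t=\mathbb E X_t\in[0,1]$ and $y_d=1$.

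Given the past and the policy's random bits, the next active set is a uniformly random subset of the current one, of the prescribed size. So $\mathbb EX'_t=y_{t-1}$.

The purchases of day $t$ cost at least $\min\{G,\,Bk_t(X_t'-X_t)\}\ge P(X'_t-X_t)$, and the rent is $k_tX_t$. The decisions through day $h$ do not depend on whether the instance ends after that day. Averaging the hypothesis over the orders gives

$$
Q+P(1-y_h)+\sum_{t=d+1}^hk_ty_t\le c\,\big(Q+\min\{R_h,R\}\big)\qquad\text{for all }h>d. \tag{6}
$$

**Step 2: solving the constraints.** For $d\le h<n$, define

$$
H_h=(c-1)(P+Q)+\sum_{t=d+1}^hk_t(c-y_t).
$$

For $d<h<n$, inequality (6) reads $P(c-y_h)\le H_h$. Hence $H_h-H_{h-1}=k_h(c-y_h)\le H_h/p_h$, which means $\Pi_hH_h\le\Pi_{h-1}H_{h-1}$. Therefore

$$
\Pi_{n-1}H_{n-1}\le(c-1)(P+Q).
$$

By (6), the series $\sum_t y_t$ converges, so $y_h\to0$. Let $h\to\infty$ in (6) and drop the rent terms with $t\ge n$. This gives

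$$
H_{n-1}\ge cP-c\varphi k_n=cP(1-\varphi/p_n).
$$

The last two displays yield $cPW\le(c-1)(P+Q)$, which is equivalent to $c\ge c(W,Q)$. ∎

### C.3 Product Inequalities

For an integer $R=qK+r\ge0$ with $0\le r<K$, let

$$
V(R)=\Phi_{G/K}(R/K)=(1-K/G)^q(1-r/G).
$$

**Lemma 12.**

- (a) For each integer $s\ge1$, the function $T\mapsto\Phi_T(T-s)$ is nonincreasing on $\{T>1:\ T\ge s\}$.
- (b) For integers $1\le k\le\min\{R,M\}$, we have $(1-1/p(k))\,V(R-k)\le V(R)$. The inequality is strict if $k>K$.
- (c) $V(R)\ge1-R/G$.
- (d) If $s\ge1$ is an integer and $0\le R\le G-Ks$, then $V(R)\ge(1-1/B)^{B-s}$.

*Proof.* (a) Let $j\ge s$ be an integer. For $T\in[j,j+1]$, we have $\Phi_T(T-s)=(1-1/T)^{j-s}\,j/T$. Its logarithmic derivative is $\frac{j-s+1-T}{T(T-1)}\le0$.

(b) Telescoping gives

$$
V(R)=\prod_{i=0}^{R-1}v_i,\qquad v_i=1-\frac1{G-(i\bmod K)} .
$$

So $V(R)/V(R-k)$ is a product of $k$ consecutive factors $v_i$.

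Suppose $k\ge K$. The first $K$ of these factors multiply to $(G-K)/G$. Every factor is at least $1-1/(G-K+1)$, which exceeds $1-1/(G-i)$ for $K\le i<G$. Hence the product is at least

$$
\frac{G-K}G\prod_{i=K}^{k-1}\Big(1-\frac1{G-i}\Big)=1-\frac kG=1-\frac1{p(k)},
$$

and the inequality is strict if $k>K$.

Suppose $k<K$. The indices of the factors are distinct modulo $K$, and $v_0>\dots>v_{K-1}$. So the product is at least

$$
v_{K-k}\cdots v_{K-1}=\frac{G-K}{G-K+k}\ge1-\frac{K-1}{G-1}\ge1-\frac1B=1-\frac1{p(k)} .
$$

The last inequality uses integrality: $(K-1)B<G$ implies $(K-1)B\le G-1$.

(c) Apply $\prod_i(1-u_i)\ge1-\sum_iu_i$, valid for $u_i\in[0,1]$, to the definition of $V$.

(d) Let $T=G/K$. Then $T>1$, $s\le T\le B$ and $R/K\le T-s$. By (a), $V(R)\ge\Phi_T(T-s)\ge\Phi_B(B-s)=(1-1/B)^{B-s}$. ∎

### C.4 Proof of Theorem 8

**Step 1: lower bound.** If $a\ge K$, use the counts $a,K,K,\dots$, along which the total price is always $G$. We have $S_B\ge L+KB\ge\Gamma$. So the instance that ends after day $h$ has benchmark $D+\min\{R_h,R\}$, with $R=\Gamma-D\ge a$.

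If $a<K$, use the counts $a,a,\dots$. The benchmark has the same form, with $R=\min\{a(B-d),\Gamma-D\}$.

In both cases, write $R=R_{n-1}+\varphi k_n$ with $\varphi\in(0,1]$. Then $\Pi_{n-1}(1-\varphi/p_n)$ is exactly the stated $W$. Lemma 7 with $Q=D$ gives the lower bound.

**Step 2: reducing the upper bound to a finishing point.** Fix any instance and let $c=c(W,D)$. By Lemma 6, the expected cost of Algorithm 2 is

$$
D+(c-1)D+\sum_{t>d}k_tx_t .
$$

Let $n$ be the first day after $d$ such that $k_n\ge1$ and either $n=B$ or $S_n\ge\Gamma$. If there is no such day, then $k_B=0$ and the benchmark is $S_B$. In that case the bound $x_t\le c$ suffices.

Otherwise $n\le B$, and the benchmark is $\min\{\Gamma,S_n\}=S_{n-1}+\varphi k_n$ for some $\varphi\in(0,1]$. If $(n,\varphi)$ is a finishing point, Lemma 6 bounds the expected cost by $c(S_{n-1}+\varphi k_n)$, as required. It remains to prove (5).

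**Step 3: the case $a<K$.** Here every $p_t$ with $t>d$ equals $B$. The left side of (5) is $\Phi_B(y)$, where $y=n-1-d+\varphi$.

If $S_n\ge\Gamma$, then $\Gamma-D\le ay$. If $S_n<\Gamma$, then $n=B$ and $\varphi=1$, so $y=B-d$. In both cases $\Phi_B(y)\le W$.

**Step 4: the case $a\ge K$.** By definition, $\Pi_{d+1}V(\Gamma-S_{d+1})=W$. Lemma 12(b) and induction give

$$
\Pi_s\,V(\Gamma-S_s)\le W\qquad\text{whenever } d<s\le n \text{ and } S_s\le\Gamma. \tag{7}
$$

First suppose $S_n\ge\Gamma$. If $n=d+1$, openness forces $S_n=\Gamma$. Then $\varphi=1$, and (5) is (7) at $s=n$. If $n>d+1$, let $R=\Gamma-S_{n-1}=\varphi k_n$. Lemma 12(c) gives

$$
1-\frac\varphi{p_n}=1-\frac R{P(k_n)}\le1-\frac RG\le V(R),
$$

and (5) follows from (7) at $s=n-1$.

Now suppose $S_n<\Gamma$, so that $n=B$ and $\varphi=1$. Let $s$ be the last day in $\{d+1,\dots,B\}$ with $k_s\ge K$. Then $S_s\ge L+Ks$, and so $0<\Gamma-S_s\le G-Ks$. Lemma 12(d) and (7) give

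$$
\Pi_B=\Pi_s(1-1/B)^{B-s}\le\Pi_sV(\Gamma-S_s)\le W,
$$

which is (5). ∎

### C.5 Proof of Theorem 9

Write $p=p(a)$.

**Lower bound.** If all remaining agents leave after day $h$, each has benchmark $\min\{h,p\}$. Sum their $a$ guarantees. The result is the hypothesis of Lemma 7 for constant counts, with $Q=ad$ and $R=a(p-d)$. The corresponding product is $\Phi_p(p-d)=W$.

**Upper bound.** Let $c=c(W,ad)$. By Lemma 6, a remaining agent $m$ has expected cost $cd+\sum_{t=d+1}^{N_m}x_t$. This is at most $cN_m$, which settles the case $N_m\le\tau$.

Suppose $N_m>\tau$. Let $n=\lfloor\tau\rfloor+1$ and $\varphi=\tau-\lfloor\tau\rfloor$. Since $\tau\ge p\ge d+1$, we have $n\ge d+2$. Keep the first factor of the product, bound the others by (2), and apply Lemma 12(a) with $s=d+1$:

$$
\Pi_{n-1}\Big(1-\frac\varphi{p_n}\Big)\le\Big(1-\frac1p\Big)\Phi_\tau(\tau-d-1)\le\Big(1-\frac1p\Big)\Phi_p(p-d-1)=W .
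$$

So $(n,\varphi)$ is a finishing point, and the agent's expected cost is at most $c(n-1+\varphi)=c\tau$. ∎

### C.6 Proof of Corollary 10

At the initial state, $a=M\ge K$ and $D=0$. Theorem 8 gives the formula in (1), with $W=(1-M/G)V(G-M)$. Since $W<e^{-(M+qK+r)/G}=1/e$, we have $c^*<e/(e-1)$.

The state-dependent guarantee follows from $\mathrm{OPT}^{\rm SD}\ge\mathrm{OPT}^{\rm OV}$.

For the individual guarantee, apply Step 4 of Appendix C.4 to the instance with all $N_m=B$. It gives $\Phi_{G/M}(G/M)\le W$. So the finishing points found in Appendix C.5 are also finishing points for $W$. The upper bound there then applies with $c=c(W,0)=c^*$.

Finally, suppose that $M$ divides $G$ and $M>K$. Apply the strict form of Lemma 12(b) with $k=M$, a total of $G/M-1\ge1$ times. This gives $W>(1-M/G)^{G/M}$. ∎

## D Proof for Arbitrary Activity: Theorem 11

**Step 1: upper bound.** For $\zeta\sim F_\gamma$ and $z\ge0$,

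$$
\mathbb E\big[\gamma\min\{\zeta,z\}+\mathbf 1\{\zeta\le z\}\big]=\frac{\gamma}{1-e^{-\gamma}}\min\{z,1\}. \tag{8}
$$

Indeed, the left side is continuous, vanishes at $z=0$, and is constant for $z\ge1$. On $(0,1)$ its derivative is $\gamma(1-F_\gamma)+F_\gamma'=\gamma/(1-e^{-\gamma})$.

First ignore the group pass, and let $z=u_m(t)/B_m$. Through day $t$, agent $m$ pays at most $B_m(\min\{\xi_m,z\}+\mathbf 1\{\xi_m\le z\})$. By (8) with $\gamma=1$, the expected total cost through any fixed day $t$ is at most $\alpha Z_t$.

Now condition on $\xi$. The day of the group purchase is then fixed, and it does not depend on the $\xi_m$. Let $Z$ be the final value of $Z_t$.

- If $Z\ge\xi G$, the purchase day $t$ satisfies $Z_{t-1}\le\xi G$. The expected cost is at most $\alpha\xi G+G$.
- If $Z<\xi G$, the expected cost is at most $\alpha Z$.

By (8) with $\gamma=\alpha$ and $z=Z/G$, the expected cost is at most $\rho\min\{Z,G\}$.

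**Step 2: lower bound.** Take unit rents, a common price $B$, $G=nB$ and $M=n^2$. Exactly one agent is active on each day, starting with agent $1$. After each day, the active agent leaves with probability $1/B$. When it leaves, the next agent, if there is one, starts with probability $1-1/n$. Otherwise the instance ends.

Let $Y$ be the total number of days. Then $\mathbb EY=G(1-(1-1/n)^M)$.

The cost of any policy is at least $Y$ plus the sum, over the passes it buys, of the price minus the number of days that the pass covers. Conditional on the history at the time of purchase, an individual pass covers at most $B$ days in expectation. A group pass covers at most $nB=G$ days in expectation. So every policy has expected cost at least $\mathbb EY$.

Let $J$ be the number of agents that appear. It is independent of the lengths of their stays. A stay $N$ satisfies $\mathbb E\min\{N,B\}=Bb$, where $b=1-(1-1/B)^B$. Jensen's inequality, conditional on $J$, gives

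$$
\mathbb E\,\mathrm{OPT}\le G\cdot\mathbb E\min\{1,\,bJ/n\}.
$$

Let $n,B\to\infty$. Then $\mathbb EY/G\to1$ and $b\to1/\alpha$, and $J/n$ converges in distribution to an exponential variable $X$ of mean $1$. Since

$$
\mathbb E\min\{1,X/\alpha\}=\frac{1-e^{-\alpha}}{\alpha}=\frac1\rho,
$$

no constant below $\rho$ holds for all parameters. ∎
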